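\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Berger--Wang Formula for Automaton-Constrained Switching via Kronecker Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite set of real matrices whose products are constrained by a deterministic finite automaton, Xu and A\c{c}{\i}kme\c{s}e proved that four growth rates coincide: the constrained joint and generalized spectral radii, and the joint and generalized spectral radii of a lifted unconstrained set. Their proof invokes the Berger--Wang theorem. This paper gives a short proof that assumes no theorem about sets of matrices. The $p$-th Kronecker powers of the lifted matrices, with $p$ even, are added to form one matrix. The entries of its powers dominate the joint spectral radius, their traces are controlled by the generalized spectral radius, and the result follows as $p\to\infty$.
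\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A=\{A_1,\dots,A_m\}$ be a finite set of real $n\times n$ matrices, and write $[m]=\{1,\dots,m\}$. Under a switching sequence $\sigma=\sigma_0\dots\sigma_{k-1}\in[m]^k$, the linear system
\begin{align}\label{eq:system}
x_{j+1}=A_{\sigma_j}x_j
\end{align}
moves from $x_0$ to $A_\sigma x_0$, where $A_\sigma=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$. These products can be measured by a norm $\|\cdot\|$ or by the spectral radius $\rho(\cdot)$:
\begin{align*}
\rho_k(\A)=\max_{\sigma\in[m]^k}\|A_\sigma\|,\qquad
\bar\rho_k(\A)=\max_{\sigma\in[m]^k}\rho(A_\sigma).
\end{align*}
The resulting growth rates are the \emph{joint spectral radius} (JSR) of Rota and Strang \cite{RS} and the \emph{generalized spectral radius} (GSR) of Daubechies and Lagarias \cite{DL}, respectively:
\begin{align*}
\rho(\A)&=\limsup_{k\to\infty}\rho_k(\A)^{1/k},\\
\bar\rho(\A)&=\limsup_{k\to\infty}\bar\rho_k(\A)^{1/k}.
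\end{align*}
Berger and Wang \cite{BW} showed that $\rho(\A)=\bar\rho(\A)$. Other proofs were later found by Elsner \cite{Elsner}, Bochi \cite{Bochi}, Oreg\'on-Reyes \cite{OR} and Breuillard \cite{Breuillard}, among others.

When only some switching sequences can occur in \eqref{eq:system}, the admissible ones are often specified by an automaton \cite{Philippe,Wang,XA}.

\begin{definition}
A deterministic finite automaton (DFA) $\M$ over $[m]$ consists of a state set $Q=\{q_1,\dots,q_\ell\}$ and a partially defined map $f:Q\times[m]\to Q$. Reading the symbol $i$ in state $q$ leads to state $f(q,i)$. A sequence belongs to the language $L(\M)$ if, from at least one state, it can be read to its end without meeting an undefined transition.
\end{definition}

Let $\rho_k(\A,\M)$ and $\bar\rho_k(\A,\M)$ be the maxima of $\|A_\sigma\|$ and $\rho(A_\sigma)$ over $\sigma\in[m]^k\cap L(\M)$, an empty maximum being $0$. The \emph{constrained} JSR and GSR (CJSR and CGSR) are
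\begin{align*}
\rho(\A,\M)&=\limsup_{k\to\infty}\rho_k(\A,\M)^{1/k},\\
\bar\rho(\A,\M)&=\limsup_{k\to\infty}\bar\rho_k(\A,\M)^{1/k}.
\end{align*}
In \cite{Dai}, a constrained Berger--Wang formula was obtained from ergodic theory. In \cite{Kozyakin} and \cite{Wang}, Kronecker products were used to absorb Markovian and automaton constraints, respectively, into larger matrices. In \cite{XA}, Xu and A\c{c}{\i}kme\c{s}e introduced a lifted set $\A_\M$ with one matrix per symbol and proved that its JSR and GSR equal both the CJSR and the CGSR. The arguments of \cite{Kozyakin} and \cite{XA} are reductions to the Berger--Wang theorem, which supplies the difficult inequality.

This paper proves the theorem of Xu and A\c{c}{\i}kme\c{s}e in full, that inequality included. There are two simplifications: i) the four radii are arranged in one chain of immediate inequalities, so the block norm, the normal form and the auxiliary fifth radius of \cite{XA} are not needed; ii) the chain is closed by comparing the entries and the trace of the powers of a single matrix, so the Berger--Wang theorem is not needed either. That matrix is a sum of Kronecker powers, familiar from formulas for the JSR and GSR \cite{Protasov,Zhou,BN,XuXiao}. Remarks \ref{rem:credit} and \ref{rem:compare} say what is borrowed and compare the proof with earlier ones.

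Section \ref{sec:prelim} collects the linear algebra that is used, and Section \ref{sec:lift} describes the lift. The theorem is stated and proved in Section \ref{sec:main}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Any two norms on $\R^{d\times d}$ agree up to constant factors, and these disappear from the growth rates above. We may therefore use, in every dimension, the norm
\begin{align*}
\|X\|=\max_{s,t}|X_{st}|.
\end{align*}
Sub-multiplicativity is never required. The trace of $X\in\R^{d\times d}$ is the sum of its eigenvalues, and $\rho(X)$ is at most the largest absolute row sum. Hence
\begin{align}\label{eq:basic}
|\tr X|\le d\,\rho(X),\qquad \rho(X)\le d\,\|X\|.
\end{align}

The Kronecker product $X\otimes Y$ has the entry $X_{st}Y_{uv}$ in row $(s,u)$ and column $(t,v)$, and $X^{\otimes p}$ is the Kronecker product of $p$ copies of $X$. We use two standard rules for square matrices \cite[Sec.~4.2]{HJ}:
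\begin{itemize}
\item $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$ when the sizes match;
\item each of $\|\cdot\|$, $\tr(\cdot)$ and $\rho(\cdot)$ is multiplicative: its value at $X\otimes Y$ is the product of its values at $X$ and $Y$.
\end{itemize}

We also use the classical fact that the powers of one matrix have no larger exponential growth rate than their traces.

\begin{lemma}\label{lem:one}
Every real square matrix $T$ satisfies
\begin{align*}
\limsup_{k\to\infty}\|T^k\|^{1/k}\le\rho(T)\le\limsup_{k\to\infty}|\tr T^k|^{1/k}.
\end{align*}
\end{lemma}
\begin{proof}
The Jordan form gives $\|T^k\|=O(r^k)$ for every $r>\rho(T)$, which is the first inequality. For the second, let $\lambda$ be an eigenvalue of $T$, of algebraic multiplicity $\mu\ge1$. Choose a complex polynomial $g(z)=\sum_j c_jz^j$ equal to $1$ at $\lambda$ and to $0$ at the other eigenvalues. Then
\begin{align*}
\mu\lambda^k=\tr\bigl(T^kg(T)\bigr)=\sum_j c_j\tr T^{k+j}.
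\end{align*}
For any $r>\limsup_k|\tr T^k|^{1/k}$ the right side is $O(r^k)$, so $|\lambda|\le r$.
\end{proof}

\section{Matrix Formulation of the Constraint}\label{sec:lift}

This section recalls the lift of \cite{XA} and verifies the property of it that we need. Let $e_1,\dots,e_\ell$ be the standard basis of $\R^\ell$. For $i\in[m]$, define $F_i\in\R^{\ell\times\ell}$ by
\begin{align*}
F_ie_t=\begin{cases}
e_s,&\text{if } f(q_t,i)=q_s,\\
0,&\text{if } f(q_t,i)\text{ is undefined}.
\end{cases}
\end{align*}
The lifted set is
\begin{align}\label{eq:lift}
\A_\M=\{\Phi_1,\dots,\Phi_m\},\quad \Phi_i=F_i\otimes A_i\in\R^{n\ell\times n\ell}.
\end{align}
The products $F_\sigma$ and $\Phi_\sigma$ are formed in the same order as $A_\sigma$.

\begin{proposition}\label{prop:lift}
For every $\sigma\in[m]^k$ we have $\Phi_\sigma=F_\sigma\otimes A_\sigma$. Moreover, $\|F_\sigma\|=1$ if $\sigma\in L(\M)$, and $F_\sigma=0$ otherwise.
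\end{proposition}
\begin{proof}
The factorization follows from the first Kronecker rule. The column $F_\sigma e_t$ is $e_s$ if reading $\sigma$ from $q_t$ ends in $q_s$, and it is $0$ if the reading meets an undefined transition.
\end{proof}

\begin{example}\label{ex:one}
Let $n=1$, $A_1=4$ and $A_2=1$. Let $\M$ have two states and only the transitions $f(q_1,1)=q_2$ and $f(q_2,2)=q_1$, so that the symbols must alternate. Then
\begin{align*}
\Phi_1=\begin{pmatrix}0&0\\4&0\end{pmatrix},\qquad
\Phi_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\end{align*}
For odd $k$ we get $\bar\rho_k(\A,\M)=2^{k+1}$ but $\bar\rho_k(\A_\M)=0$. Thus the lift need not preserve spectral radii at a given length.
\end{example}

\section{Equality of the CJSR/CGSR and the JSR/GSR of the Lifted Set}\label{sec:main}

We can now prove the main result of \cite{XA}, which is Theorem~2 there.

\begin{theorem}\label{thm:main}
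For every finite set $\A=\{A_1,\dots,A_m\}\subset\R^{n\times n}$ and every DFA $\M$ over $[m]$, the lift \eqref{eq:lift} satisfies
\begin{align*}
\rho(\A,\M)=\bar\rho(\A,\M)=\rho(\A_\M)=\bar\rho(\A_\M).
\end{align*}
\end{theorem}
\begin{proof}
i) By Proposition \ref{prop:lift}, $\Phi_\sigma=0$ unless $\sigma\in L(\M)$. In that case $\|\Phi_\sigma\|=\|A_\sigma\|$, and \eqref{eq:basic} gives
\begin{align*}
\rho(\Phi_\sigma)=\rho(F_\sigma)\rho(A_\sigma)\le\ell\,\rho(A_\sigma)\le n\ell\,\|A_\sigma\|.
\end{align*}
Maximizing over sequences of length $k$, taking $k$-th roots and letting $k\to\infty$, we obtain
\begin{align}\label{eq:chain}
\bar\rho(\A_\M)\le\bar\rho(\A,\M)\le\rho(\A,\M)=\rho(\A_\M).
\end{align}

ii) Fix an even integer $p\ge2$ and put
\begin{align*}
T=\sum_{i=1}^m\Phi_i^{\otimes p},\quad\text{so that}\quad
T^k=\sum_{\sigma\in[m]^k}\Phi_\sigma^{\otimes p}.
\end{align*}
The entry of $T^k$ in row $(s,\dots,s)$ and column $(t,\dots,t)$ is $\sum_\sigma((\Phi_\sigma)_{st})^p$. Since $p$ is even, every term is nonnegative, and so
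\begin{align}\label{eq:entries}
\rho_k(\A_\M)^p\le\|T^k\|.
\end{align}
The trace of $T^k$ is $\sum_\sigma(\tr\Phi_\sigma)^p$, a sum of $m^k$ terms, so by \eqref{eq:basic},
\begin{align}\label{eq:traces}
|\tr T^k|\le m^k(n\ell)^p\,\bar\rho_k(\A_\M)^p.
\end{align}
Take $k$-th roots in \eqref{eq:entries} and \eqref{eq:traces} and let $k\to\infty$ with $p$ fixed. Lemma \ref{lem:one} yields
\begin{align}\label{eq:key}
\rho(\A_\M)^p\le\rho(T)\le m\,\bar\rho(\A_\M)^p.
\end{align}
Thus $\rho(\A_\M)\le m^{1/p}\bar\rho(\A_\M)$ for every even $p$. Letting $p\to\infty$ gives $\rho(\A_\M)\le\bar\rho(\A_\M)$, so equality holds throughout \eqref{eq:chain}.
\end{proof}

If $\M$ has one state and accepts every sequence, then $\A_\M=\A$. The proof therefore contains a proof of the Berger--Wang theorem for finite sets of real matrices.

\begin{example}
In Example \ref{ex:one}, all four radii equal $2$. The nonzero eigenvalues of $T$ are $\pm2^p$, so the first inequality in \eqref{eq:key} is an equality. For the unconstrained scalars $A_1=1$ and $A_2=-1$, all four radii equal $1$ and $T=2$, so the second inequality is an equality. An odd $p$ would give $T=0$ here, which shows why $p$ is taken even.
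\end{example}

\begin{remark}\label{rem:credit}
The ingredients of step ii) come from earlier work. The matrix $T$ represents the $p$-radius for even $p$ \cite{Protasov,Zhou}, and the bounds $\rho(\A_\M)^p\le\rho(T)\le m\,\rho(\A_\M)^p$ are those of Blondel and Nesterov \cite{BN}; see also \cite[Sec.~4]{PJ}. These have the JSR on both sides. Estimating $\rho(T)$ by traces instead of norms puts the GSR on the right, and this turns an approximation scheme into a proof of the Berger--Wang formula. Traces were used to characterize the JSR by Chen and Zhou \cite{CZ}, and to bound the spectral radius of a linear combination of products by Breuillard \cite[Lemmas 10 and 11]{Breuillard}. Removing the factor $m$ is an instance of the usual tensor power trick.

Also close is the work of J.~Xu and Xiao \cite{XuXiao}, who used Tur\'an's theory of power sums to extend the formula of \cite{BN} to a characterization of the GSR by Kronecker powers. We were unable to consult its text, and we claim no priority for the estimates in \eqref{eq:key}. What we have not seen elsewhere is their use to prove the Berger--Wang formula, with or without constraints.
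\end{remark}

\begin{remark}\label{rem:compare}
The proof in \cite{XA} constructs a block norm and checks that it is sub-multiplicative. It then classifies the matrices $F_\sigma$ up to similarity, introduces a fifth radius over the sequences for which $F_\sigma$ has a permutation block, and cites the Berger--Wang theorem. Step i) replaces everything but the citation, and step ii) replaces the cited theorem.

The proofs of that theorem listed in Section \ref{sec:intro} need more than Lemma \ref{lem:one}. Elsner \cite{Elsner} combines a block triangular reduction, an extremal norm and a pigeonhole argument that produces an approximate eigenvector. Bochi \cite{Bochi} uses geometric invariant theory, and Oreg\'on-Reyes \cite{OR} uses exterior powers and the Nullstellensatz. The short argument in \cite[Claim~1]{Breuillard} rests on John's ellipsoid theorem, a Hausdorff limit and the Artin--Wedderburn theorem. The short elementary proofs in \cite{MP,Bui} are for nonnegative matrices. Step ii) needs no invariant subspace, adapted norm or compactness argument, and it has no separate case for reducible sets or for radius zero.
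\end{remark}

\begin{remark}
The classical Berger--Wang theorem also covers bounded infinite sets, with suprema in place of maxima. Theorem \ref{thm:main} does not involve this case, but step ii) extends to it by Auerbach's device of choosing a basis of large determinant.

Let $\B\subset\R^{d\times d}$ be bounded and contain a nonzero matrix, and let $p$ be even. The entries of $B^{\otimes p}$ are monomials of degree $p$ in the entries of $B$, so $\{B^{\otimes p}:B\in\B\}$ spans a space of dimension $D\le(p+1)^{d^2}$. Fix coordinates on that space, and choose $B_1,\dots,B_D\in\B$ for which $|\det(B_1^{\otimes p},\dots,B_D^{\otimes p})|$ is at least half its supremum. By Cramer's rule, each $B^{\otimes p}$ with $B\in\B$ equals $\sum_ic_iB_i^{\otimes p}$ with $|c_i|\le2$. Hence a product $P$ of $k$ members of $\B$ satisfies $P^{\otimes p}=\sum_{\sigma\in[D]^k}c_\sigma B_\sigma^{\otimes p}$ with $|c_\sigma|\le2^k$. Put $T=\sum_iB_i^{\otimes p}$. The entries used for \eqref{eq:entries} now give $\|P\|^p\le2^k\|T^k\|$, and the trace estimate holds with $D$ in place of $m$. Therefore
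\begin{align*}
\rho(\B)^p\le2\rho(T)\le2D\,\bar\rho(\B)^p.
\end{align*}
Since $(2D)^{1/p}\to1$, we get $\rho(\B)\le\bar\rho(\B)$. The reverse inequality follows from \eqref{eq:basic}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a finite set of real matrices constrained by a DFA, the CJSR, the CGSR and the two radii of the lifted set were shown to be equal by elementary linear algebra. The definitions order the four numbers. A sum of even Kronecker powers shows that the largest is at most $m^{1/p}$ times the smallest, for every even $p$. The Berger--Wang theorem for finite real sets, previously an input to the proof, is obtained as a special case.

\end{document}
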